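# Global bounds for co-coercive variational inequalities from an invariant neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a co-coercive variational inequality in $R^n$ with a nonempty bounded solution set, Zhao and Hu bounded the distance from any vector to that set by a slightly perturbed residual plus a constant. We give a short proof that uses no fixed point theorem and never solves the perturbed problem. It rests on one observation: a midpoint map sends a closed neighborhood of the solution set into its interior. The same argument gives the companion bound for the zeros of the normal map.

**Key words:** Variational inequalities; co-coercivity; error bounds; nonexpansive maps; invariant sets.

## 1 Introduction

We work in $R^n$ with the Euclidean norm $\|\cdot\|$, and $I$ is the identity map. Given a nonempty closed convex set $K$ and a map $f:R^n\to R^n$, the problem VI$(K,f)$ asks for a point $x^*\in K$ with

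$$(x-x^*)^Tf(x^*)\ge 0\quad\text{for all }x\in K.$$

Its solution set is written $\mathrm{SOL}(K,f)$. Let $\Pi_K$ be the projection onto $K$. For $\alpha>0$ and $\varepsilon\ge0$, the perturbed fixed point map and normal map are

$$\pi_{\alpha,\varepsilon}(x)=x-\Pi_K\big(x-\alpha(f(x)+\varepsilon x)\big),\tag{1}$$

$$\Phi_{\alpha,\varepsilon}(x)=f(\Pi_K(x))+\varepsilon\Pi_K(x)+\alpha(x-\Pi_K(x)).\tag{2}$$

We drop the second subscript when $\varepsilon=0$. Two textbook facts about the projection will be used (see [5]). It is nonexpansive, that is, Lipschitz with constant 1. Also, its variational characterization gives

$$\pi_\alpha^{-1}(0)=\mathrm{SOL}(K,f),\qquad \Phi_\alpha^{-1}(0)=\{x-f(x)/\alpha:\ x\in \mathrm{SOL}(K,f)\},\tag{3}$$

and shows that $\Pi_K$ maps the second set onto the first.

**Definition 1.1** *The map $f$ is co-coercive with modulus $\beta>0$ if*

$$(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2\quad\text{for all }x,y\in R^n.$$

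The main result of Zhao and Hu reads as follows.

**Theorem 1.1** [12, Theorem 2.1] *Let $f$ be co-coercive with modulus $\beta$, let $S=\mathrm{SOL}(K,f)$ be nonempty and bounded, and let $0<\alpha<\beta$. Put $M^*=\max\{\|z\|:\mathrm{dist}(z,S)\le\alpha\}$. There is a $\delta>0$ such that, whenever*

$$0<\varepsilon<\min\Big\{\frac{\delta}{\alpha M^*},\ \frac1{2\alpha},\ \frac2\alpha-\frac2\beta\Big\},$$

*the number $r=\sqrt{(1-\alpha\varepsilon)^2+2\alpha^2\varepsilon/\beta}$ is less than 1 and*

$$\mathrm{dist}(x,S)\le\frac{\|\pi_{\alpha,\varepsilon}(x)\|}{1-r}+\alpha\quad\text{for all }x\in R^n.$$

The proof in [12] combines the monotonicity theorems of Zhao and Li [13], the stability theorem of Ravindran and Gowda for weakly univalent maps [8], and Williamson's localization of fixed points [9]. Fan and Wang [6] later derived further bounds of this type from the strong monotonicity of the perturbed maps.

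A more elementary proof can be assembled from the classical theory of Tikhonov regularization (see [2, 5, 11]). Banach's theorem produces the zero $x_\varepsilon$ of $\pi_{\alpha,\varepsilon}$, and the residual controls $\|x-x_\varepsilon\|$. An a priori estimate keeps $x_\varepsilon$ bounded, and a subsequence argument shows that it approaches $S$.

Both that proof and the one in [12] must first produce $x_\varepsilon$ and then locate it. We remove both tasks by comparing $x$ with its nearest point in a fixed neighborhood of $S$. No existence theorem, a priori estimate or passage to the limit in $\varepsilon$ is then needed. Apart from the facts about $\Pi_K$ above, we use only the triangle inequality, the strict convexity of a ball, and the attainment of extrema on compact sets.

The argument consists of two lemmas. The first is standard; see [1, Chapter 4] for its ingredients and [10] for similar estimates in regularized gradient projection.

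**Lemma 1.1** *Let $f$ be co-coercive with modulus $\beta$. If $a>0$ and $0\le t\le 1-a/(2\beta)$, then $(1-t)I-af$ is Lipschitz with constant $1-t$.*

**Proof:** After squaring and expanding, the nonexpansiveness of $I-2\beta f$ is exactly Definition 1.1. With $\lambda=a/(2\beta)$ we have

$$(1-t)I-af=(1-t-\lambda)I+\lambda(I-2\beta f).$$

The two coefficients are nonnegative and add up to $1-t$. □

The second lemma takes the place of the results quoted in [12]. It borrows three familiar ideas. The midpoint map is due to Krasnosel'skii [7] and was combined with strict convexity by Edelstein [4]. The persistence of a trapping region under perturbation is a basic principle of dynamics (see [3]). The last step is the usual residual estimate for a contraction, with an invariant set in place of the fixed point. Our contribution is to combine them into a proof of the global bounds.

**Lemma 1.2** *Let $T:R^n\to R^n$ be nonexpansive with a nonempty bounded set $S$ of fixed points. Let $\gamma>0$ and $D=\{z:\mathrm{dist}(z,S)\le\gamma\}$. There is a $\delta>0$ with the following property. If $U:R^n\to R^n$ is Lipschitz with constant $1-t$, where $0<t\le1$, and $\|U(z)-T(z)\|\le\delta$ on $D$, then*

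$$\mathrm{dist}(x,S)\le\frac{\|x-U(x)\|}{t}+\gamma\quad\text{for all }x\in R^n.$$

**Proof:** The sets $S$ and $D$ are compact. Any $z\in D$ lies in the closed ball of radius $\gamma$ about some $s\in S$. So does $T(z)$, because $T$ is nonexpansive and fixes $s$. If $T(z)\ne z$, the midpoint of these two points is interior to the ball. If $T(z)=z$, the midpoint belongs to $S$. In both cases its distance from $S$ is less than $\gamma$, so by compactness

$$\frac\delta2:=\gamma-\max_{z\in D}\ \mathrm{dist}\Big(\frac{z+T(z)}2,\ S\Big)>0.$$

On $D$, the map $V=(I+U)/2$ differs from $(I+T)/2$ by at most $\delta/2$. Hence $V(D)\subseteq D$.

Given $x$, let $z$ be a point of $D$ nearest to $x$. Since $V(z)\in D$ and $V$ is Lipschitz with constant $1-t/2$,

$$\|x-z\|\le\|x-V(z)\|\le\|x-V(x)\|+\|V(x)-V(z)\|\le\tfrac12\|x-U(x)\|+\big(1-\tfrac t2\big)\|x-z\|.$$

Thus $\|x-z\|\le\|x-U(x)\|/t$. Finally, $\mathrm{dist}(x,S)\le\|x-z\|+\gamma$. □

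## 2 Global bounds for VI$(K,f)$

We begin with the fixed point map. The following statement contains Theorem 1.1. It has a smaller coefficient, a wider range of $\alpha$, and an additive constant that can be chosen freely.

**Theorem 2.1** *Let $f$ be co-coercive with modulus $\beta$, and let $S=\mathrm{SOL}(K,f)$ be nonempty and bounded. Let $0<\alpha<2\beta$ and $\gamma>0$, and put $M^*=\max\{\|z\|:\mathrm{dist}(z,S)\le\gamma\}$. There is a $\delta>0$ such that, whenever*

$$0<\varepsilon\le\min\Big\{\frac{\delta}{\alpha M^*},\ \frac1\alpha-\frac1{2\beta}\Big\},$$

*we have*

$$\mathrm{dist}(x,S)\le\frac{\|\pi_{\alpha,\varepsilon}(x)\|}{\alpha\varepsilon}+\gamma\quad\text{for all }x\in R^n.\tag{4}$$

**Proof:** Put $t=\alpha\varepsilon$ and

$$T=\Pi_K\circ(I-\alpha f),\qquad U=\Pi_K\circ\big((1-t)I-\alpha f\big).$$

By Lemma 1.1, $T$ is nonexpansive and $U$ is Lipschitz with constant $1-t$. By (3), the fixed point set of $T$ is $S$. Take $\delta$ from Lemma 1.2; it depends only on $T$ and $\gamma$. For $z\in D$,

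$$\|U(z)-T(z)\|\le t\|z\|\le\alpha\varepsilon M^*\le\delta.$$

Since $I-U=\pi_{\alpha,\varepsilon}$, Lemma 1.2 gives (4). □

**Proof of Theorem 1.1:** Take $\gamma=\alpha$. As $\alpha<\beta$, we have $1/(2\alpha)<1/\alpha-1/(2\beta)$, so (4) holds for every $\varepsilon$ allowed in Theorem 1.1. The condition $\varepsilon<2/\alpha-2/\beta$ is equivalent to $r<1$, and clearly $r\ge1-\alpha\varepsilon$. Hence $0<1-r\le\alpha\varepsilon$, and (4) implies the stated bound. □

Composing the same two maps in the opposite order gives the bound for the normal map.

**Theorem 2.2** *Let $f$ be co-coercive with modulus $\beta$, and let $S=\mathrm{SOL}(K,f)$ be nonempty and bounded. Let $\alpha>1/(2\beta)$ and $\gamma>0$. Put $Z=\Phi_\alpha^{-1}(0)$ and $C^*=\max\{\|\Pi_K(z)\|:\mathrm{dist}(z,Z)\le\gamma\}$. There is a $\delta>0$ such that, whenever $0<\varepsilon\le\alpha-1/(2\beta)$ and $\varepsilon C^*\le\delta$, we have*

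$$\mathrm{dist}(\Pi_K(x),S)\le\mathrm{dist}(x,Z)\le\frac{\|\Phi_{\alpha,\varepsilon}(x)\|}{\varepsilon}+\gamma\quad\text{for all }x\in R^n.\tag{5}$$

**Proof:** Put $t=\varepsilon/\alpha$ and

$$T=(I-f/\alpha)\circ\Pi_K,\qquad U=\big((1-t)I-f/\alpha\big)\circ\Pi_K.$$

Then $I-T=\Phi_\alpha/\alpha$ and $I-U=\Phi_{\alpha,\varepsilon}/\alpha$. By Lemma 1.1, $T$ is nonexpansive and $U$ is Lipschitz with constant $1-t$. The fixed point set of $T$ is $Z$, which is nonempty and bounded by (3) and the continuity of $f$.

Let $\delta_0$ be the constant of Lemma 1.2 for $T$ and $\gamma$, and set $\delta=\alpha\delta_0$. If $\mathrm{dist}(z,Z)\le\gamma$, then

$$\|U(z)-T(z)\|=t\|\Pi_K(z)\|\le\varepsilon C^*/\alpha\le\delta_0.$$

Lemma 1.2 now gives the second inequality in (5). The first holds because $\Pi_K$ is nonexpansive and maps $Z$ onto $S$. □

The proof of [12, Theorem 2.2] assumes $\alpha>1/\beta$ and $0<\varepsilon<\min\{\delta/C^*,\,2\alpha-2/\beta,\,\alpha/2\}$, and it arrives at

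$$\mathrm{dist}(x,Z)\le\frac{\|\Phi_{\alpha,\varepsilon}(x)\|}{\alpha(1-r)}+\alpha,\qquad r=\sqrt{(1-\varepsilon/\alpha)^2+2\varepsilon/(\alpha^2\beta)}.$$

This follows from (5) with $\gamma=\alpha$, since under those assumptions $\alpha/2<\alpha-1/(2\beta)$ and $0<\alpha(1-r)\le\varepsilon$.

The statement of that theorem has $\mathrm{dist}(x,S)$ on the left instead, and in that form it is false for any coefficient of the residual. Take $K=[0,\infty)\subset R$, $f\equiv2$, $\beta=2$ and $\alpha=1$. Then $S=\{0\}$ and $\Phi_{1,\varepsilon}(-2)=0$ for every $\varepsilon$, but $\mathrm{dist}(-2,S)=2>\alpha$. One must replace $S$ by $Z$, or $x$ by $\Pi_K(x)$ on the left, as in (5).

**Remark:** (i) The coefficients of the residuals in (4) and (5) cannot be lowered in general. Take $K=R$ and $f(x)=\max\{-1,\min\{x,1\}\}$, which is co-coercive with modulus 1. Then $S=Z=\{0\}$, and as $x\to\infty$ we have $\pi_{\alpha,\varepsilon}(x)/x\to\alpha\varepsilon$ and $\Phi_{\alpha,\varepsilon}(x)/x\to\varepsilon$.

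(ii) If $S$ is nonempty but unbounded, and the other hypotheses of Theorem 2.1 hold, then (4) remains true for all sufficiently small $\varepsilon>0$. Fix $s\in S$. With $T$, $U$ and $t$ as in the proof of Theorem 2.1,

$$\|U(z)-s\|\le\|U(z)-U(s)\|+\|U(s)-T(s)\|\le(1-t)\|z-s\|+t\|s\|.$$

So $U$, and hence $V=(I+U)/2$, maps the ball $E=\{z:\|z-s\|\le\|s\|\}$ into itself. The proof of Lemma 1.2 then applies with the nonempty compact set $D\cap E$ in place of $D$. On this set $\|U(z)-T(z)\|\le2t\|s\|$, which is at most $\delta$ for small $\varepsilon$.
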